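# Optimal Local Convergence of Newton's Method Under Weak Gamma Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the optimal radius of convergence of Newton's method in real Banach spaces under the weak $(\gamma_0,\gamma)$ condition. We also characterize the error sequences that can occur inside this radius, over all real Banach spaces. In complex Banach spaces the condition involving $\gamma$ can be deleted. If the center condition holds on the ball of radius $(1-\sqrt2/2)/\gamma_0$, then the method converges quadratically from every point within $0.215/\gamma_0$ of the solution. The constant $0.215$ cannot be replaced by $0.219$.

**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 47J25, 49M15.

**Key Words:** Newton's method, Banach space, local convergence, optimal radius, gamma condition, center condition, Schwarz–Pick lemma.

## 1. Introduction

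Let $X\ne\{0\}$ and $Y$ be Banach spaces, and let $F$ be a Fréchet-differentiable operator from the open ball $U(x^*,R)\subset X$ into $Y$. Throughout we assume that $x^*$ is a simple zero:

$$F(x^*)=0,\qquad F'(x^*)^{-1}\in L(Y,X).\tag{1.1}$$

We ask how far from $x^*$ one may start Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0),\tag{1.2}$$

and how large the errors can then be. Set

$$A(x)=F'(x^*)^{-1}F'(x),\qquad w(t)=\frac1{(1-t)^2}-1,\qquad R_0=\Big(1-\frac{\sqrt2}2\Big)\frac1{\gamma_0}.$$

Let $0<\gamma_0\le\gamma$, $a=\gamma_0/\gamma$ and $R\le1/\gamma_0$. The $(\gamma_0,\gamma)$ condition of Argyros [1] consists of the center condition

$$\|A(x)-I\|\le w(\gamma_0\|x-x^*\|)\tag{1.3}$$

and the radial condition

$$\|A(x^*+su)-A(x^*+tu)\|\le\frac{2\gamma|s-t|}{(1-\gamma|s-t|)^3}\tag{1.4}$$

for $\|u\|=1$, $s,t\in[0,R)$ and $\gamma|s-t|<1$. When $R\le1/\gamma$ we also consider, in place of (1.4), the radial gamma condition of Wang [14]:

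$$\|A(x^*+su)-A(x^*+tu)\|\le|w(\gamma s)-w(\gamma t)|.\tag{1.5}$$

Theorem 2.2 of [1] gives the radius $r^a/\gamma$ (see Remark 2.6), where $r^a$ is the least positive root of

$$h(a,r):=\frac{r}{(1-r)^2\,(1-w(ar))}=1.$$

For $a=1$ this is the radius $(5-\sqrt{17})/(4\gamma)$ of Han and Wang [7], whose work builds on that of Smale [12].

Optimal radii are known under a single Lipschitz or majorant condition; see Rheinboldt [10], Traub and Woźniakowski [13], Wang [14] and Ferreira [5]. The analyses with two parameters or two majorants [1]–[4] use the center condition to bound $F'(x)^{-1}$ and the other condition to bound the linearization error. Wang and Li [15] use the center condition for both purposes. Under (1.3), their argument yields the radius $(7-\sqrt{33})/(8\gamma_0)=0.1569\ldots/\gamma_0$.

We obtain the following results.

1. In real spaces we find the optimal radius under (1.3) together with either (1.4) or (1.5). For $\gamma_0<\gamma$ it is strictly larger than the radii of [1] and [15], provided that $R$ exceeds them (Theorem 2.5).
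2. Inside this radius, a single inequality $r_{n+1}\le\Phi(r_n)$ characterizes the error sequences. Every sequence satisfying it is produced by an operator on $\ell^1$ (Theorem 2.3). So no better bound at any step holds for all real Banach spaces.
3. In complex spaces there is a similar characterization under (1.3), with or without (1.5) (Theorem 3.1). If $R\ge R_0$, as is assumed in [1], then the optimal radius over all complex Banach spaces under (1.3) *alone* lies between $0.215/\gamma_0$ and $0.219/\gamma_0$ (Theorem 3.2). Thus $\gamma$ may be replaced by $\gamma_0$ in the Han–Wang radius at a cost of less than two percent, but not at no cost.

The second result is in the spirit of the theorem of Greenbaum, Pták and Strakoš on GMRES [6]. Exact worst cases of Newton's method on other classes are studied in [8] and [11]. As is pointed out in [11], a bound that is tight for one step need not be tight for several.

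Our sharpness proofs use two borrowed ideas. Distance functions are extremal among Lipschitz functions, as in McShane [9], and an odd function can be made to produce a two-cycle, as in [5], [13], [14].

## 2. Local Convergence Analysis of Newton's Method

It is convenient to treat all radial conditions at once.

**Definition 2.1.** A *gauge* is a symmetric function $d:[0,R)^2\to[0,\infty)$ such that $\lim_{t\to s}d(s,t)=d(s,s)=0$ for every $s$. It is *star-shaped* if $d(\lambda s,\lambda t)\le\lambda d(s,t)$ for $\lambda\in[0,1]$. We say that $F$ is *of class* $d$ if

$$\|A(x^*+su)-A(x^*+tu)\|\le d(s,t)\qquad(\|u\|=1,\ s,t\in[0,R)).\tag{2.1}$$

Let $\delta(s,t)$ be the infimum of $\sum_i d(s_{i-1},s_i)$ over all finite chains $s=s_0,\dots,s_k=t$ in $[0,R)$. Then $\delta\le d$ and $\delta$ satisfies the triangle inequality. It is continuous, because

$$|\delta(s,t)-\delta(s',t')|\le d(s,s')+d(t,t').$$

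By the triangle inequality for the norm, (2.1) is equivalent to the same condition with $\delta$ in place of $d$. If $d$ is star-shaped, so is $\delta$.

Define the scalar functions

$$m(r)=\delta(0,r),\qquad N(r)=\int_0^r\delta(s,r)\,ds,\qquad\Phi(r)=\frac{N(r)}{1-m(r)},\tag{2.2}$$

the last one only where $m(r)<1$. Set

$$\rho=\sup\{r\in(0,R]:\ N(t)/t+m(t)<1\text{ for all }t\in(0,r)\}.\tag{2.3}$$

Continuity of $\delta$ gives $\rho>0$.

**Theorem 2.2.** *Let $d$ be a gauge.*

(a) *If $F$ is of class $d$ and $x_0\in U(x^*,\rho)$, then the sequence (1.2) is well defined, stays in $U(x^*,\rho)$ and converges to $x^*$. Moreover,*

$$\|x_{n+1}-x^*\|\le\Phi(\|x_n-x^*\|).\tag{2.4}$$

(b) *If $\rho<R$, there is a function of class $d$ on $X=Y=\mathbb R$, with $x^*=0$, for which Newton's method cycles between $\rho$ and $-\rho$.*

(c) *Let $d$ be star-shaped. Then a two-cycle as in (b), at distance $\rho$ from $x^*$, exists on every real Banach space $X=Y\neq\{0\}$. Also, in (a), for $r_0=\|x_0-x^*\|>0$ we have*

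$$\|x_n-x^*\|\le\Phi^n(r_0)\le q^{2^n-1}r_0,\qquad q=\Phi(r_0)/r_0<1,\tag{2.5}$$

*where $\Phi^n$ is the $n$-th iterate of $\Phi$.*

**Proof.** (a) Let $x=x^*+ru$ with $\|u\|=1$ and $m(r)<1$. By the Banach lemma, $A(x)$ is invertible and $\|A(x)^{-1}\|\le1/(1-m(r))$. Since $A$ is continuous along rays, the Newton iterate $x_+$ of $x$ satisfies

$$x_+-x^*=A(x)^{-1}\int_0^r[A(x)-A(x^*+su)]u\,ds.\tag{2.6}$$

Hence $\|x_+-x^*\|\le\Phi(r)$ whenever $m(r)<1$.

On $(0,\rho)$ we have $m(r)<1$ and $\Phi(r)<r$. So the errors decrease to a limit $r_\infty<\rho$. Continuity gives $r_\infty\le\Phi(r_\infty)$, which forces $r_\infty=0$.

(b) For $r,s\in[0,R)$ put

$$p_r(s)=m(r)-\delta(s,r),\qquad P_r(s)=\int_0^sp_r(t)\,dt.$$

Then

$$p_r(0)=0,\quad p_r(r)=m(r),\quad|p_r(s)-p_r(t)|\le\delta(s,t),\quad rp_r(r)-P_r(r)=N(r).\tag{2.7}$$

The odd function $f_r(x)=x-\operatorname{sign}(x)P_r(|x|)$ has derivative $1-p_r(|x|)$, so it is of class $d$. If $m(r)<1$, its Newton map sends $\pm r$ to $\mp\Phi(r)$.

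If $\rho<R$, then $N(\rho)/\rho+m(\rho)=1$ by continuity. Here $m(\rho)<1$, because $m(\rho)>0$ implies $N(\rho)>0$. Thus $\Phi(\rho)=\rho$, and $f_\rho$ is the required function.

(c) Choose $v\in X$ and $\varphi\in X^*$ with $\|v\|=\|\varphi\|=\varphi(v)=1$, and put

$$F(x)=x+\big(f_\rho(\varphi(x))-\varphi(x)\big)v.$$

Then $F'(x)y=y-p_\rho(|\varphi(x)|)\varphi(y)v$. With $\lambda=|\varphi(u)|\le1$, the left side of (2.1) is at most $\delta(\lambda s,\lambda t)\le\delta(s,t)$. The points $\pm\rho v$ form a two-cycle.

Finally, for $\lambda\in[0,1]$ we have $m(\lambda r)\le\lambda m(r)$ and

$$N(\lambda r)=\lambda\int_0^r\delta(\lambda s,\lambda r)\,ds\le\lambda^2N(r).$$

Therefore

$$\Phi(\lambda r)\le\lambda^2\Phi(r)\qquad\text{if }m(r)<1.\tag{2.8}$$

In particular $\Phi$ is nondecreasing, and (2.5) follows by induction. ∎

For a star-shaped gauge, the last two inequalities for $m$ and $N$ show that $N(r)/r+m(r)=1$ has at most one root. The radius $\rho$ is this root, or $R$ if there is none.

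The function $f_r$ makes a single step as bad as possible. We now show that all steps can be prescribed at the same time.

**Theorem 2.3.** *Let $d$ be a star-shaped gauge. Let $r_n\in[0,R)$ satisfy $m(r_n)<1$ for all $n\ge0$. The following are equivalent.*

(i) *Some operator of class $d$ between real Banach spaces has a Newton sequence with $\|x_n-x^*\|=r_n$ for all $n$.*

(ii) *$r_{n+1}\le\Phi(r_n)$ for all $n$.*

*If (ii) holds, the operator can be chosen continuously differentiable, with $X=Y=\ell^1$.*

**Proof.** That (i) implies (ii) was shown after (2.6).

Assume (ii). By the intermediate value theorem there are $\theta_n\in[0,1]$ with

$$r_{n+1}=\frac{\theta_nN(r_n)}{1-\theta_nm(r_n)}.$$

Write $s_+=\max\{s,0\}$. On $(-R,R)$ define $g_n(s)=\theta_np_{r_n}(s_+)$ and $G_n(s)=\int_0^sg_n$. Let $e_0,e_1,\dots$ be the unit vectors of real $\ell^1$. For $x=\sum\xi_ne_n$ with $\|x\|<R$ set

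$$F(x)=x+\sum_{n\ge0}G_n(\xi_n-\xi_{n+1})\,e_{n+1}.\tag{2.9}$$

*Differentiability.* We have $|\xi_n-\xi_{n+1}|\le\|x\|$ and $\sum|\xi_n-\xi_{n+1}|\le2\|x\|$. By (2.7), the $g_n$ are uniformly bounded and uniformly equicontinuous on compact subintervals. Hence the series converges and $F$ is continuously Fréchet-differentiable, with

$$F'(x)y=y+\sum_{n\ge0}g_n(\xi_n-\xi_{n+1})(y_n-y_{n+1})\,e_{n+1}.$$

In particular $F(0)=0$ and $F'(0)=I$.

*The class of $F$.* Let $\|u\|=1$, and put $\alpha_j=(u_j-u_{j+1})_+$ and $\alpha_{-1}=0$. If $\alpha_{j-1}$ and $\alpha_j$ are both positive, their sum is $u_{j-1}-u_{j+1}$. So $\alpha_{j-1}+\alpha_j\le1$ in every case.

Only the terms $n=j-1$ and $n=j$ of the series contribute to $F'(x)e_j$. By (2.7) and star-shapedness,

$$\|[F'(su)-F'(tu)]e_j\|\le\delta(\alpha_{j-1}s,\alpha_{j-1}t)+\delta(\alpha_js,\alpha_jt)\le(\alpha_{j-1}+\alpha_j)\,\delta(s,t)\le\delta(s,t).$$

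The norm of an operator on $\ell^1$ is the supremum of the norms of its columns. This proves (2.1).

*The iterates.* At $x=r_ne_n$, no difference $\xi_k-\xi_{k+1}$ with $k\ne n$ is positive. The operator $F'(x)$ is invertible because $m(r_n)<1$, and (2.7) gives

$$F'(x)x-F(x)=\theta_nN(r_n)\,e_{n+1},\qquad F'(x)e_{n+1}=(1-\theta_nm(r_n))\,e_{n+1}.$$

So the Newton iterate of $r_ne_n$ is $r_{n+1}e_{n+1}$. ∎

In particular, for each $r_0<\rho$ a single operator attains the first bound in (2.5) for every $n$. Also, the approximate zero estimate $\|x_n-x^*\|\le(1/2)^{2^n-1}r_0$ holds throughout the class if and only if $\Phi(r_0)\le r_0/2$.

Next we compute $\Phi$ for a pair of majorants.

**Proposition 2.4.** *Let $\omega_0$ and $\omega$ be continuous, increasing, convex functions on $[0,R)$ that vanish at $0$. Put*

$$d(s,t)=|\omega(s)-\omega(t)|\quad(s,t>0),\qquad d(0,t)=d(t,0)=\min\{\omega_0(t),\omega(t)\}.$$

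*Then $d$ is a star-shaped gauge, and*

$$m(t)=\min_{0\le\tau\le t}\{\omega_0(\tau)+\omega(t)-\omega(\tau)\},\tag{2.10}$$

$$\delta(s,t)=\min\{|\omega(s)-\omega(t)|,\ m(s)+m(t)\}.\tag{2.11}$$

*Consequently*

$$N(r)=r\omega(r)-\int_0^r\omega(s)\,ds-J(r),\qquad J(r)=\int_0^r\big(\omega(r)-m(r)-\omega(s)-m(s)\big)_+\,ds.\tag{2.12}$$

**Proof.** The gauge is star-shaped because difference quotients of convex functions are monotone.

Take a chain from $0$ to $t>0$, and discard the part before its last visit to $0$. If the next point is $\tau$, then the length of the chain is at least

$$\min\{\omega_0(\tau),\omega(\tau)\}+|\omega(t)-\omega(\tau)|.$$

This value is attained by the chain $0,\tau,t$. A point $\tau>t$ gives no gain over $\tau=t$, and (2.10) follows.

A chain from $s$ to $t$ that avoids $0$ has length at least $|\omega(s)-\omega(t)|$. A chain through $0$ has length at least $m(s)+m(t)$. Both numbers are also upper bounds for $\delta(s,t)$. This gives (2.11), and integration gives (2.12). ∎

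We apply this with $\omega_0(t)=w(\gamma_0t)$.

*Case A: conditions (1.3) and (1.4).* Divide $[s,t]$ into $k$ equal parts, apply (1.4) to each part, and let $k\to\infty$. This shows that (1.4) is equivalent to the bound $2\gamma|s-t|$. So $\omega(t)=2\gamma t$.

The function $\omega_0-\omega$ is convex and has its minimum at $t_1=(1-a^{1/3})/\gamma_0$. Hence

$$m(t)=\begin{cases}w(\gamma_0t),&t\le t_1,\\ w(\gamma_0t_1)+2\gamma(t-t_1),&t\ge t_1,\end{cases}\qquad N(r)=\gamma r^2-J(r).\tag{2.13}$$

*Case W: conditions (1.3) and (1.5), with $R\le1/\gamma$.* Here $\omega(t)=w(\gamma t)$, and $\omega_0-\omega$ is nonincreasing. Hence

$$m(t)=w(\gamma_0t),\qquad N(r)=\frac{\gamma r^2}{(1-\gamma r)^2}-J(r).\tag{2.14}$$

**Theorem 2.5.** *In Case A or Case W, define $\Phi$ and $\rho$ by (2.2), (2.3) and (2.12), using (2.13) or (2.14) respectively.*

(a) *Newton's method converges to $x^*$ from every $x_0\in U(x^*,\rho)$, and (2.5) holds. If $\rho<R$, this radius is optimal in every real Banach space $X=Y\ne\{0\}$.*

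(b) *Over all real Banach spaces, the error sequences with $r_0<\rho$ are exactly the nonnegative sequences satisfying $r_{n+1}\le\Phi(r_n)$ for all $n$.*

(c) *If $\gamma_0<\gamma$, then $\Phi(r)<h(a,\gamma r)\,r$ for $0<r<R$ with $\gamma r\le r^a$. Consequently $\rho>r^a/\gamma$ if also $R>r^a/\gamma$.*

(d) *Put $c=(7-\sqrt{33})/8$. Then $\rho=R$ if $R\le c/\gamma_0$, and $\rho>c/\gamma_0$ otherwise. In Case A, for fixed $\gamma_0$ and $R>c/\gamma_0$, we have $\rho\to c/\gamma_0$ as $\gamma\to\infty$.*

**Proof.** In each case the hypotheses say precisely that $F$ is of class $d$, with $d$ as in Proposition 2.4. So (a) and (b) follow from Theorems 2.2 and 2.3.

(c) If $\gamma_0<\gamma$, then $m(r)<\omega(r)$ for $r>0$, and so $J(r)>0$. In both cases we obtain

$$N(r)<\frac{\gamma r^2}{(1-\gamma r)^2},\qquad m(r)\le w(\gamma_0r).$$

This is the stated inequality. It gives $\Phi(r)<r$ up to and including $r=r^a/\gamma$.

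(d) We have $\delta(s,r)\le w(\gamma_0s)+w(\gamma_0r)$, with strict inequality for $s$ near $r$. Hence

$$\frac{N(r)}r+m(r)<2w(\gamma_0r)+\frac{\gamma_0r}{1-\gamma_0r}.\tag{2.15}$$

The right side is increasing in $r$ and equals $1$ at $\gamma_0r=c$. This proves the first assertion.

In Case A, let $\gamma\to\infty$. Then $t_1\to1/\gamma_0$, and $\delta(s,r)$ increases to $w(\gamma_0s)+w(\gamma_0r)$ for each $s<r$. So the left side of (2.15) tends to the right side, which proves the limit. ∎

**Remark 2.6.** The ball in Theorem 2.2 of [1] is printed with radius $r^a/\gamma_0$. The variable used in [1] is $r=\gamma\|x-x^*\|$, and we read the radius as $r^a/\gamma$. The printed value cannot be intended. For $a=1/2$ it is about $0.30/\gamma_0$, whereas the optimal real radius is about $0.21/\gamma_0$.

**Remark 2.7.** In Case W, the radius cannot be enlarged by replacing (1.5) with the stronger condition

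$$\|F'(x^*)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x^*\|)^3}\tag{2.16}$$

of [7], even for $C^\infty$ functions on $\mathbb R$.

To see this, let $\rho<r<R$ with $m(r)<1$. Then $\Phi(r)>r$ by (2.8). Let $p$ be the convolution of $p_r((|x|-2\varepsilon)_+)$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. By (2.7) and the monotonicity of $\omega_0$ and $\omega'$,

$$|p(x)|\le\omega_0(|x|),\qquad|p'(x)|\le\omega'(|x|).$$

So the odd function $x-\theta\int_0^xp$ satisfies (1.3) and (2.16) for every $\theta\in[0,1]$. For small $\varepsilon$, its Newton iterate of $r$ is less than $-r$ when $\theta=1$, and it is $0$ when $\theta=0$. An intermediate $\theta$ gives the two-cycle $\pm r$.

**Example 2.8.** The table lists numerical values of $\gamma_0$ times the radius, truncated to three decimals, with $R$ as large as each case allows. "Earlier" denotes the larger of $c/\gamma_0$ and the radius obtained by omitting $J$.

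| $a$ | $r^a/\gamma$ | Case W, earlier | Case W, optimal | Case A, earlier | Case A, optimal |
|---|---|---|---|---|---|
| $1$ | 0.219 | 0.219 | 0.219 | 0.333 | 0.333 |
| $1/2$ | 0.150 | 0.156 | 0.176 | 0.206 | 0.209 |
| $1/4$ | 0.086 | 0.156 | 0.158 | 0.156 | 0.185 |

Proposition 2.4 also covers Lipschitz conditions, where $\omega_0(t)=\ell_0t$ and $\omega(t)=\ell t$ with $\ell_0\le\ell$. Then $J(r)=(\ell-\ell_0)^2r^2/(2(\ell+\ell_0))$, and

$$\rho=\min\Big\{R,\ \frac{2(\ell+\ell_0)}{\ell_0(5\ell+\ell_0)}\Big\}.$$

For $F(x)=e^x-1$ on $(-1,1)$, the constants of [1] are $\ell_0=e-1$ and $\ell=e$. They give $\rho=0.337\ldots$, against the best value $0.324\ldots$ obtained there.

## 3. Local Convergence in Complex Banach Spaces

Now let $X$ and $Y$ be complex, so that $F$ is holomorphic. The convergence statements of Section 2 remain true, but the extremal operators constructed there are no longer available. We treat two classes of operators.

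*Case C:* condition (1.3) alone, with $R\le1/\gamma_0$.

*Case CW:* conditions (1.3) and (1.5), with $R\le1/\gamma$.

Write $\omega_0(z)=w(\gamma_0z)$ and $\omega(z)=w(\gamma z)$. Let $\mathcal G$ be the set of holomorphic functions $g$ on $|z|<R$ such that $|g(z)|\le\omega_0(|z|)$ and, in Case CW, also $|g'(z)|\le\omega'(|z|)$. For $0\le r<\min\{R,R_0\}$ define

$$M(r)=\max_{g\in\mathcal G}\Big|rg(r)-\int_0^rg(s)\,ds\Big|,\qquad\Psi(r)=\frac{M(r)}{1-\omega_0(r)}.\tag{3.1}$$

By Montel's theorem, the maximum is attained and $M$ is continuous. Since $\omega_0\in\mathcal G$, we have $M(r)\ge\gamma_0r^2$.

If $g\in\mathcal G$ and $0<\lambda\le1$, then $g(\lambda\,\cdot)/\lambda\in\mathcal G$. It follows that $M(\lambda r)\le\lambda^2M(r)$, so $\Psi$ satisfies (2.8). Let $\rho_{\mathbb C}$ be the unique positive root of $\Psi(r)=r$, or $R$ if there is none. A root exists when $R\ge R_0$, because $\omega_0(R_0)=1$.

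**Theorem 3.1.** *In Case C or Case CW, let $0\le r_n<\min\{R,R_0\}$ for all $n$. There is an operator of the given class between complex Banach spaces having a Newton sequence with errors $r_n$ if and only if*

$$r_{n+1}\le\Psi(r_n)\qquad(n\ge0).\tag{3.2}$$

*Newton's method converges on $U(x^*,\rho_{\mathbb C})$, and (2.5) holds with $\Psi$ in place of $\Phi$. If $\rho_{\mathbb C}<R$, this radius is optimal over all complex Banach spaces.*

**Proof.** *Necessity.* Let $x=x^*+ru$ with $\|u\|=1$. Choose a functional $\varphi$ of norm one whose value on the integral in (2.6) is the norm of that integral. The function

$$g(z)=\varphi\big((A(x^*+zu)-I)u\big)$$

is holomorphic on $|z|<R$, and $|g(z)|\le\omega_0(|z|)$. In Case CW, condition (1.5) in the direction $(z/|z|)u$ gives $|g'(z)|\le\omega'(|z|)$. So $g\in\mathcal G$.

The norm of the integral in (2.6) equals $rg(r)-\int_0^rg$, which is at most $M(r)$. The Banach lemma now gives (3.2). Convergence and the rate follow as in Theorem 2.2.

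*Sufficiency.* Assume (3.2). Multiplying a maximizer in (3.1) by a constant of modulus at most one, we obtain $g_n\in\mathcal G$ such that

$$r_ng_n(r_n)-G_n(r_n)=(1-\omega_0(r_n))\,r_{n+1},\qquad G_n(z)=\int_0^zg_n.$$

On the ball $\|x\|<R$ of complex $\ell^1$, with $x=\sum\xi_ne_n$, put

$$F(x)=x+\sum_{n\ge0}\big[G_n(\xi_n)-\xi_{n+1}\,\omega_0(\xi_n)\big]e_{n+1}.\tag{3.3}$$

The series converges absolutely, and its partial sums are uniformly bounded on every smaller ball. Hence $F$ is holomorphic. With $\xi_{-1}=0$,

$$(F'(x)-I)e_j=\big[g_j(\xi_j)-\xi_{j+1}\omega_0'(\xi_j)\big]e_{j+1}-\omega_0(\xi_{j-1})\,e_j.\tag{3.4}$$

The function $\omega_0$ has nonnegative Taylor coefficients and vanishes at $0$. So it is convex and superadditive on $[0,R)$, and the norm of (3.4) is at most

$$\omega_0(|\xi_j|)+|\xi_{j+1}|\,\omega_0'(|\xi_j|)+\omega_0(|\xi_{j-1}|)\le\omega_0(|\xi_j|+|\xi_{j+1}|)+\omega_0(|\xi_{j-1}|)\le\omega_0(\|x\|).$$

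Thus $F(0)=0$, $F'(0)=I$, and (1.3) holds.

In Case CW we also need (1.5). Up to symmetry, the only second partial derivatives that can be nonzero are

$$\partial_j^2F=\big[g_j'(\xi_j)-\xi_{j+1}\omega_0''(\xi_j)\big]e_{j+1},\qquad\partial_j\partial_{j+1}F=-\omega_0'(\xi_j)\,e_{j+1}.$$

On $[0,R)$ we have $\omega_0'\le\omega'$ and $\omega_0''\le\omega''$, and $\omega'$ is convex. So both norms are at most

$$\omega'(|\xi_j|)+|\xi_{j+1}|\,\omega''(|\xi_j|)\le\omega'(\|x\|).$$

The norm of a bilinear map on $\ell^1$ is its supremum over pairs of unit vectors $e_i,e_j$. Hence (2.16) holds, and therefore so does (1.5).

At $x=r_ne_n$, the operator $F'(x)$ is invertible by (1.3). Formulas (3.3) and (3.4) give

$$F'(x)x-F(x)=\big[r_ng_n(r_n)-G_n(r_n)\big]e_{n+1},\qquad F'(x)e_{n+1}=(1-\omega_0(r_n))\,e_{n+1}.$$

So the next iterate is $r_{n+1}e_{n+1}$.

Finally, if $\rho_{\mathbb C}<R$, the constant sequence $r_n=\rho_{\mathbb C}$ satisfies (3.2). This proves optimality. ∎

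We now locate $\rho_{\mathbb C}$ in Case C.

**Theorem 3.2.** *Let $X$ and $Y$ be complex, let $R_0\le R\le1/\gamma_0$, and assume only (1.1) and (1.3). If $r_0=\|x_0-x^*\|\le0.215/\gamma_0$, then Newton's method is well defined and converges to $x^*$, with*

$$\|x_n-x^*\|\le q^{2^n-1}r_0,\qquad q=\frac{7\gamma_0r_0}{4\,(1-w(\gamma_0r_0))}<1.\tag{3.5}$$

*For every such $R$, the optimal radius over all complex Banach spaces satisfies*

$$\frac{0.215}{\gamma_0}<\rho_{\mathbb C}<\frac{0.219}{\gamma_0}.\tag{3.6}$$

**Proof.** By scaling we may take $\gamma_0=1$, so that $1/R_0=2+\sqrt2$.

*Lower bound.* Let $g\in\mathcal G$ and $0<r\le0.215$. On $|z|<R_0$ we have $|g|<1$, and $g(0)=0$. By the Schwarz lemma,

$$g(z)=\frac z{R_0}\,k\Big(\frac z{R_0}\Big),$$

where $k$ is holomorphic and $|k|\le1$ on the unit disc. Put $b=r/R_0$ and $\eta=|k(b)|$. Then $b\eta=|g(r)|\le w(r)$, and

$$rg(r)-\int_0^rg=\frac{r^2}{R_0}\Big[\frac{k(b)}2+\int_0^1t\,\big(k(b)-k(bt)\big)\,dt\Big].\tag{3.7}$$

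Let $\Delta(t)=|k(b)-k(bt)|$ and $\beta=b(1-t)/(1-b^2t)$. The Schwarz–Pick lemma gives

$$\Delta(t)\le\beta\,\big|1-\overline{k(b)}\,k(bt)\big|\le\beta\,\big(1-\eta^2+\eta\Delta(t)\big).$$

Solving for $\Delta(t)$ and using the convexity of $1/x$, we get

$$\Delta(t)\le\frac{(1-\eta^2)\,b\,(1-t)}{(1-t)(1-b\eta)+t(1-b^2)}\le(1-\eta^2)\,b\,(1-t)\Big[\frac{1-t}{1-w(r)}+\frac t{1-b^2}\Big].$$

Since $\int_0^1t(1-t)^2dt=\int_0^1t^2(1-t)\,dt=1/12$, it follows that

$$\int_0^1t\,\Delta(t)\,dt\le K(1-\eta^2),\qquad K=\frac b{12}\Big[\frac1{1-w(r)}+\frac1{1-b^2}\Big].$$

For $r\le0.215$ we have $b<0.735$ and $w(r)<0.623$. Therefore $K<0.735\cdot4.83/12<0.3$. The bracket in (3.7) thus has modulus at most

$$\frac\eta2+\frac3{10}(1-\eta^2)\le\frac{61}{120}.$$

Consequently

$$M(r)\le\frac{61}{120}(2+\sqrt2)\,r^2<\frac74\,r^2.$$

Now $\frac74\cdot0.215=0.37625<0.377<1-w(r)$. Theorem 3.1 then gives (3.5) and the first inequality in (3.6).

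*Upper bound.* Let $r=0.219$ and

$$g(z)=w(z)\Big(1-\frac43(z-r)^2\Big).$$

We claim that $|g(z)|\le w(|z|)$ on the whole unit disc. Put $t=|z|$ and $P=2(t-\operatorname{Re}z)/(1-t)^2\ge0$. Then

$$|1-z|^2=(1-t)^2(1+P),\qquad|2-z|^2=(2-t)^2+2P(1-t)^2\le(2-t)^2(1+P).$$

Since $w(z)=z(2-z)/(1-z)^2$, this yields

$$|w(z)|^2\le\frac{w(t)^2}{1+P}.\tag{3.8}$$

Let $y=\operatorname{Im}z$. We have

$$y^2\le t(1-t)^2P\le\frac4{27}P,\qquad\frac43|z-r|^2\le\frac43(1.219)^2<2.$$

Hence

$$\Big|1-\frac43(z-r)^2\Big|^2=1+\frac{16}3y^2-\frac43|z-r|^2\Big(2-\frac43|z-r|^2\Big)\le1+\frac{64}{81}P\le1+P.$$

Together with (3.8), this proves the claim. So $g\in\mathcal G$ for every $R\le1$.

Using $g(r)=w(r)$ and $w(s)\ge2s$, we obtain

$$M(r)\ge\frac{r^2}{(1-r)^2}+\frac43\int_0^rw(s)(r-s)^2\,ds\ge\frac{r^2}{(1-r)^2}+\frac29\,r^4.$$

Therefore $\Psi(r)>r$ as soon as

$$\frac{1+r}{(1-r)^2}+\frac29\,r^3>2.$$

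At $r=0.219$ the two terms exceed $1.9984$ and $0.0023$ respectively. Thus $\rho_{\mathbb C}<0.219$. ∎

**Remark 3.3.** Theorem 3.2 drops hypothesis (1.4) from the theorem of [1]. Its radius is nevertheless larger than $r^a/\gamma$ whenever $a\le0.95$. Indeed, for such $a$ either $0.215/a\ge1$ or $h(a,0.215/a)>1$.

Complex scalars are essential here. By Theorem 2.5(d), the best constant under (1.3) alone in real spaces is $c=0.1569\ldots$. Since $0.219<(5-\sqrt{17})/4$, inequality (3.6) also shows that the Han–Wang radius itself is not valid with $\gamma_0$ in place of $\gamma$.

We do not have a closed form for $\rho_{\mathbb C}$, and we have not determined the optimal complex radius under (1.3) together with (1.4).
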